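\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\cN{{\cal N}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cC{{\cal C}}
\def\eps{\epsilon}
\def\one{{\bf 1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On the Sterile Insect Technique under heritable mating resistance:\\ the need for residual fertility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add to the deterministic Sterile Insect Technique (SIT) model of Aronna and Dumont a heritable, cost-free tendency of wild females to refuse released males. The residual fertility $\eps$ of these males, which is only a defect in the original model, then becomes necessary. Suppose that complete refusal is due to a recessive allele that is absent from the released strain and has initial Hardy--Weinberg frequency $q_0\in(0,1)$, and that males die at least as fast as females (a weaker condition is enough). We prove that a finite total release can eliminate the population if and only if
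\[
\frac{q_0}{1+2q_0}<\eps<\frac1{\cN},
\]
where $\cN$ is the basic offspring number. In particular, no strategy with fully sterile males does so. We also find the exact condition when two irradiation doses are available. If resistant females accept released males with a small weight $\eta$, the least total release stays bounded inside the window, and is of order $1/\eta$ strictly below it.

We then treat polygenic refusal, with heritability $h^2$, small initial prevalence $\zeta_0$ and equal death rates in the two sexes. For fixed $\cN$ and $\eps\cN\le1/2$, there are two thresholds. Elimination becomes possible at $\eps=\zeta_0^{1+o(1)}$, but constant or periodic releases need $\eps=\zeta_0^{1/(1+2h^2)+o(1)}$. In between, a feedback succeeds while permanent releases of every size fail.
\end{abstract}

\section{Introduction}
The Sterile Insect Technique (SIT) suppresses a pest by flooding its habitat with irradiated males. Irradiation seldom sterilizes completely, and a lighter dose gives more vigorous males, so every program has to decide how much residual fertility $\eps$ to accept. Incomplete sterility was modeled by Barclay \cite{Barclay}. Aronna and Dumont \cite{AD}, building on \cite{Bliman2019}, showed that the limit is $1/\cN$, where $\cN$ is the basic offspring number of the wild population. They asked whether a lighter dose could be worthwhile, and concluded in favor of full sterility. Later studies have added re-mating \cite{DO,Courtois}, and the optimal and feedback control of SIT models has advanced considerably \cite{ADPV,Bidi,Bliman2024}.

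In these models the target population does not evolve. Yet a female that avoids released males has a very large advantage during a campaign. Such females have been reported in the melon fly in Okinawa \cite{Hibino} and in the Mediterranean fruit fly in Hawaii \cite{McInnis}; see \cite{Sutter} for a review. This changes the question of the dose. A fully sterile male selects for resistance and leaves no genes behind. A partially fertile male also leaves daughters that accept released males, and wild-born sons that even resistant females accept.

Two lines of earlier work are closest to ours. Bull and Gomulkiewicz \cite{BG} modeled the evolution of mate discrimination under SIT. They found that sustained constant releases often defeat it, because sterile males end up swamping the discriminating females as well, and that proportional releases are more vulnerable. The other line concerns the dilution of resistance by an inflow of susceptible genes. This idea is classical for insecticides \cite{Comins}, and Alphey and coauthors developed it for releases of engineered insects \cite{Alphey2007,Alphey2011}. We borrow it here. To our knowledge, what is new is the determination of the residual fertility needed for elimination, over \emph{all} release strategies.

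We consider two genetic models. In both, the dynamics is deterministic and resistance has no fitness cost.

In the first model, refusal is due to a recessive allele of initial frequency $q_0$. Under a condition on the death rates that holds whenever males die at least as fast as females, we show that elimination with a finite total release is possible exactly when $q_0/(1+2q_0)<\eps<1/\cN$ (Theorem~\ref{window}). This window is empty if $q_0(\cN-2)\ge1$. A campaign with two doses can still succeed in that case, but it must use males whose fertility is \emph{above} the threshold of \cite{AD}. If refusal is imperfect, sterile males can swamp it, as in \cite{BG}. The lower end of the window then separates a bounded cost from a cost that diverges as refusal becomes complete (Theorem~\ref{cost}).

In the second model, refusal is a rare polygenic trait and both sexes have the same death rate. We determine the exact exponent of the least residual fertility that permits elimination, and the different exponent that governs permanent releases (Theorem~\ref{poly}). Between the two, closed-loop control eliminates a population that no constant or periodic release can eliminate.

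The paper is organized as follows. Section~2 presents the one-locus model. Section~3 gives the obstructions to elimination, and Section~4 constructs strategies that match them. Section~5 deals with polygenic resistance. Section~6 applies the results to the two species considered in \cite{AD}, and Section~7 discusses their limits.

\section{The SIT model with residual fertility and mating resistance}
Let $M$ and $F$ be the numbers of wild males and females, and $P=M+F$. The model of \cite{AD} reads
\begin{equation}\label{base}
\dot M=r\rho FWe^{-\beta P}-\mu_MM,\qquad \dot F=(1-r)\rho FWe^{-\beta P}-\mu_FF .
\end{equation}
Here $W=(M+\eps S)/(M+S)$ is the fraction of viable eggs, and $S$ is the number of living released males multiplied by their competitiveness. The parameters are listed in Table~\ref{par}. As in \cite{AD}, we assume
\[
\cN\coloneqq\frac{(1-r)\rho}{\mu_F}>1,\qquad \mu_S\ge\mu_M .
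\]

\begin{table}[h]
\centering
\begin{tabular}{ll}\hline
Parameter & Meaning\\ \hline
$r\in(0,1)$ & proportion of males at birth\\
$\rho,\ \beta>0$ & fecundity, strength of competition\\
$\mu_M,\mu_F,\mu_S>0$ & death rates of wild males, females, released males\\
$0\le\eps_-\le\eps_+<1$ & residual fertilities of the two doses\\
$\gamma_\pm\in(0,1]$ & competitiveness for each dose\\
$a\in(0,1]$, $\eta\in[0,a]$ & acceptance of released males by carriers of one, two copies of R\\ \hline
\end{tabular}
\caption{Parameters of the one-locus model}\label{par}
\end{table}

We allow two irradiation doses. The case of a single dose is $\eps_-=\eps_+=\eps$. A \emph{strategy} is a pair $\Lambda_\pm$ of nonnegative, locally finite measures on $[0,\infty)$. It determines
\[
S_\pm(t)=\gamma_\pm\int_{[0,t]}e^{-\mu_S(t-t')}\Lambda_\pm(dt'),\qquad S=S_-+S_+,\qquad \eps(t)=\frac{\eps_-S_-+\eps_+S_+}{S},
\]
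with $\eps(t)=\eps_-$ if $S=0$. This includes continuous and impulsive releases, and the releases produced by any feedback. A strategy \emph{eliminates} the population if $P(t)\to0$. It is \emph{successful} if, in addition, its total release $(\Lambda_-+\Lambda_+)([0,\infty))$ is finite. Note that $S$ never exceeds the total release.

From any time $T$ on, one can maintain a new stock equal to $\kappa M$, with any fixed fertility in $[\eps_-,\eps_+]$. It suffices to release a suitable mixture of the two doses according to the measure $\kappa M(T)\delta_T+\kappa(\dot M+\mu_SM)dt$, counted in the units of $S$. This measure is nonnegative because $\dot M\ge-\mu_SM$. The number of males that it uses on $[T,T']$ is at most
\begin{equation}\label{total}
\frac{\kappa}{\min\gamma_\pm}\Big(M(T')+\mu_S\int_T^{T'}M\,dt\Big).
\end{equation}

We now split the wild population into classes $M_i,F_i$, according to the number $i\in\{0,1,2\}$ of copies of a resistance allele R. The released strain does not carry R. A female of class $i$ mates with a released male with probability
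\[
s_i=\frac{a_iS}{M+a_iS},\qquad (a_0,a_1,a_2)=(1,a,\eta),
\]
and otherwise with a random wild male. Resistance is \emph{recessive} if $a=1$, and refusal is \emph{complete} if $\eta=0$.

Let $f_i=F_i/F$ and $z=f_2$, and let $q_M,q_F$ be the frequencies of R in the two sexes. A mother of class $i$ transmits R with probability $i/2$, and a wild father with probability $q_M$. Per egg laid, the number $W$ of viable offspring, the number $2Q$ of their R alleles, and the number $Z$ of those in class $2$ are therefore
\begin{gather*}
W=\sum_if_i\big(1-(1-\eps)s_i\big),\qquad Z=q_M\sum_i\frac i2f_i(1-s_i),\\
2Q=\sum_if_i\Big(\frac i2\big(1-(1-\eps)s_i\big)+q_M(1-s_i)\Big).
\end{gather*}
With $(B_0,B_1,B_2)=(W-2Q+Z,\,2Q-2Z,\,Z)$, our model is
\begin{equation}\label{model}
\dot M_i=r\rho FB_ie^{-\beta P}-\mu_MM_i,\qquad \dot F_i=(1-r)\rho FB_ie^{-\beta P}-\mu_FF_i .
\end{equation}
The totals satisfy \eqref{base} with the new $W$. The model of \cite{AD} is recovered if R is absent or if $a=\eta=1$.

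Positive initial data give a unique positive global solution. Since $\dot P\le\rho Pe^{-\beta P}-\min(\mu_M,\mu_F)P$, we have $P\le\bar P$ for a constant $\bar P$ that does not depend on the strategy or on $\eta$. Without releases R is neutral. The natural initial state is thus in Hardy--Weinberg proportions, so that
\begin{equation}\label{HW}
q_M(0)=q_F(0)=q_0\in(0,1),\qquad z(0)=q_0^2 ,
\end{equation}
with $M(0),F(0)>0$ arbitrary. For the negative results we also assume
\begin{equation}\label{life}
\mu_M>(1-q_0\cN)\mu_F .
\end{equation}
This holds whenever $\mu_M\ge\mu_F$, and whenever $q_0\cN\ge1$.

\subsection{Dynamics of the frequencies}
Set $A_F=\mu_F\cN e^{-\beta P}$ and $A_M=\frac r{1-r}A_FF/M$. The rate $A_F$ is bounded below by a positive constant. System \eqref{model} gives
\[
\dot q_M=A_M(Q-Wq_M),\qquad \dot q_F=A_F(Q-Wq_F),\qquad \dot z=A_F(Z-Wz).
\]
We compare the population with a Hardy--Weinberg population of frequency $c\in(0,1)$, through
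\[
G=2(Q-cW),\qquad H=Z-c^2W .
\]
Indeed,
\begin{equation}\label{touch}
\dot q_M=\tfrac12A_MG\ \text{ if }q_M=c,\qquad \dot q_F=\tfrac12A_FG\ \text{ if }q_F=c,\qquad \frac{d\sqrt z}{dt}=\frac{A_FH}{2c}\ \text{ if }z=c^2 .
\end{equation}

The functions $W,Q,Z$ are affine in $(s_0,s_1,s_2)$, and $s_0\ge s_1\ge s_2$. Hence they are averages of their values in four extreme situations. In situation $j$, exactly the females of class $i<j$ mate with released males:
\[
\begin{array}{c|c|ccc}
j&\text{weight}&W_j&2Q_j&Z_j\\ \hline
0&1-s_0&1&q_F+q_M&q_Mq_F\\
1&s_0-s_1&1-(1-\eps)f_0&q_F+q_M(1-f_0)&q_Mq_F\\
2&s_1-s_2&\eps+(1-\eps)z&\eps q_F+(1-\eps+q_M)z&q_Mz\\
3&s_2&\eps&\eps q_F&0
\end{array}
\]
The size of the releases enters only through the weights. Let $G_j,H_j$ be the corresponding values of $G,H$. For fixed $z$, both $G_2$ and $H_2$ are nondecreasing in $q_M$ and $q_F$. At $q_M=q_F=c$ they equal
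\begin{equation}\label{key}
\begin{split}
G_2&=c(1-c)\big(c-\eps(1+2c)\big)+\big((1-\eps)(1-c)+\eps c\big)(z-c^2),\\
H_2&=c^2(1-c)\big(c-\eps(1+c)\big)+c\big(1-(1-\eps)c\big)(z-c^2).
\end{split}
\end{equation}
Both coefficients of $z-c^2$ lie in $(0,1]$. The threshold $q_0/(1+2q_0)$ comes from the first line.

We use two elementary facts throughout. The minimum or maximum of finitely many locally Lipschitz functions has, almost everywhere, the derivative of any function that attains it. If $\dot c$ has a fixed sign almost everywhere on $\{c_0\le c\le c_1\}$, then the truncation of $c$ to $[c_0,c_1]$ is monotone.

\subsection{A bound on the sex ratio}
To bound $A_M$ from below we must control $M/F$. Let $n,\sigma>0$, and suppose that on an interval $[0,T)$ a function $Y$ satisfies
\begin{equation}\label{Y}
\sigma F\le Y\le F,\qquad \dot Y\ge(nA_F-\mu_F)Y,\qquad\text{with }\ \nu\coloneqq\mu_M-(1-n\cN)\mu_F>0 .
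\end{equation}
Put $\lambda=n\cN\beta\mu_F/\mu_M$ and $U=e^{\lambda M}M/Y$. From $e^{-\beta P}\ge1-\beta P$ we get $\dot Y/Y\ge\nu-\mu_M-\lambda\mu_MP$. Since $\dot M/M\le\rho F/M-\mu_M$,
\[
\frac{\dot U}U\le-\nu+\frac FM\big(\rho(1+\lambda M)+\lambda\mu_MM\big)\le-\nu+\frac CU .
\]
The last step uses $M\le\bar P$ and $F/M\le e^{\lambda M}/(\sigma U)$. Hence $M/F\le U\le\max(U(0),C/\nu)$, which proves the following.

\begin{prop}\label{ratio}
Under \eqref{Y}, $M/F$ is bounded above and $\min(A_M,A_F)$ is bounded below on $[0,T)$, by positive constants independent of $T$, of $\eta$ and of the strategy.
\end{prop}

\section{Obstructions to elimination}
\subsection{Small residual fertility}
Let $c(t)=\min(q_M,q_F,\sqrt z)$, and assume that for some $c_0\in(0,1)$,
\begin{equation}\label{low}
c(0)>c_0,\qquad \eps_+<\frac{c_0}{1+2c_0},\qquad \mu_M>(1-c_0\cN)\mu_F .
\end{equation}
In particular $\eps(t)<1/3$. We show that every loss of fertility inflicted on the population raises $c$ by a comparable amount. Only a bounded total loss can then be inflicted before resistance is common.

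Choose $c_1\in(c_0,1)$ with $c_1^2\cN>1$, and evaluate $G_j,H_j$ at $c=c(t)$. Clearly $G_0,H_0\ge0$ and $G_3,H_3\ge-1$. Since $2(q_F-c)+f_0=1-2c+z\ge(1-c)^2$, we also have
\begin{equation}\label{G1}
\begin{split}
G_1&\ge q_F-c+c(1-2\eps)f_0\ge\tfrac13c(1-c)^2,\\
H_1&\ge c(q_F-c)+c^2(1-\eps)f_0\ge\tfrac12c^2(1-c)^2 .
\end{split}
\end{equation}
By \eqref{key} and \eqref{G1}, there is $k\in(0,1]$ such that $G_1,H_1,G_2,H_2\ge k$ whenever $c(t)\in[c_0,c_1]$. Fix $\delta\in(0,k/8]$ so small that
\[
w\coloneqq(1-\delta)c_1^2>1/\cN,\qquad \mu_M>\big(1-(1-\delta)c_0\cN\big)\mu_F .
\]

Suppose that $\eta\le\delta$, and consider an interval $[0,T)$ on which $\eta S\le\delta M$. The constants below do not depend on $T$, on $\eta$ or on the strategy. On this interval $s_2\le\delta$ and $s_2\le(\eta+\eta S/M)s_0\le2\delta s_0$. So for $c\in[c_0,c_1]$,
\[
G,\,H\ge k(s_0-s_2)-s_2\ge ks_0/2,
\]
and \eqref{touch} gives
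\begin{equation}\label{rise}
\dot c\ge\tfrac k4\min(A_M,A_F)\,s_0\qquad\text{a.e.\ on }\{c_0\le c\le c_1\}.
\end{equation}
Therefore $c>c_0$ on $[0,T)$, and $\min(c,c_1)$ is nondecreasing.

As $Z\ge q_Mz(1-s_2)$, the function $Y=F_2$ satisfies \eqref{Y} with $\sigma=c_0^2$ and $n=(1-\delta)c_0$. Proposition~\ref{ratio} and \eqref{rise} then provide constants $K_1,K_2$ with
\[
P\le K_1F,\qquad \int_0^Ts_0\one_{\{c<c_1\}}\,dt\le K_2 .
\]
We always have $W\ge1-s_0$. When $c\ge c_1$, we have $W\ge z(1-s_2)\ge w$. Consequently
\[
\frac d{dt}\ln F\ge\mu_F\big(w\cN e^{-\beta K_1F}-1\big)-\mu_F\cN s_0\one_{\{c<c_1\}} .
\]
The first term is nonnegative for $F\le F_*\coloneqq\ln(w\cN)/(\beta K_1)$. Integrating over the intervals on which $F<F_*$, we get $F\ge\min(F(0),F_*)e^{-\mu_F\cN K_2}$. Since $W\ge c_0^2/2$, the first equation of \eqref{base} now bounds $M$ from below as well. Thus $M,F\ge2m_0$ on $[0,T)$, for a constant $m_0>0$.

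Finally, suppose that $\eta S\le\delta m_0$ at all times. The above applies as long as $M>m_0$, so by continuity it applies forever. We have obtained the following result.

\begin{prop}[Persistence under arbitrary releases]\label{persist}
Assume \eqref{low}. There are $\delta,m_0>0$, independent of $\eta$ and of the strategy, such that if $\eta\le\delta$ and $\eta S(t)\le\delta m_0$ for all $t$, then $M(t),F(t)\ge m_0$ for all $t$. When $\eta=0$ there is no restriction on $S$.
\end{prop}

\subsection{The two ends of the window}
Let $\eta=0$, and assume \eqref{HW} and \eqref{life}. If $\eps_+<q_0/(1+2q_0)$, Proposition~\ref{persist} applies with $c_0$ slightly below $q_0$.

Suppose next that $\eps_+=q_0/(1+2q_0)$. When $c(t)$ is slightly below $q_0$, \eqref{key} and \eqref{G1} give $H\ge0$ and $G\ge-C(q_0-c)$. The rates $A_M,A_F$ are locally bounded, so Gronwall's lemma shows that $c(t)\ge q_0$ for all $t$. If nothing is released, then $W=1$ and the population is not eliminated. Otherwise $S>0$ after some time $t_0$. With $G,H$ evaluated at the fixed value $q_0$,
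\[
\tfrac d{dt}(z-q_0^2)=A_F\big(H-W(z-q_0^2)\big),\qquad \tfrac d{dt}(q_X-q_0)=A_X\big(\tfrac12G-W(q_X-q_0)\big),\quad X\in\{M,F\}.
\]
For $t>t_0$ we have $H\ge s_1H_2>0$, so $z>q_0^2$. Then $G\ge s_1G_2>0$ by \eqref{key}, so $q_M,q_F>q_0$. Proposition~\ref{persist} now applies from time $t_0+1$, with $c_0$ slightly above $q_0$.

For the other end, suppose that $\eps_-\cN\ge1$ and that some strategy is successful. Then $P\to0$ and $S\to0$, while
\[
\cN W\ge1+(\cN-1)\frac M{M+S}.
\]
So for any $K$ we have $\dot F/F\ge\mu_F(KM-\beta F)$ at large times. Also $\dot M\ge bF-\mu_MM$, with $b=r\rho e^{-\beta\bar P}/\cN$. Taking $K=\beta\mu_M/b$, we find that $\ln F+\beta\mu_FM/b$ is eventually nondecreasing. This contradicts $F\to0$. We collect these conclusions.

\begin{prop}\label{necessary}
Let $\eta=0$, and assume \eqref{HW} and \eqref{life}. If $\eps_+\le q_0/(1+2q_0)$, no strategy eliminates the population. If $\eps_-\cN\ge1$, no strategy is successful.
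\end{prop}

\section{Closed-loop control}
In this section $\eta\in[0,a]$ is arbitrary, and no constant depends on it. The constructions do not use \eqref{life}.

\subsection{Suppression when resistance is rare}
Let $0<c_0<\eps_1\le\eps_2<1/\cN$. Suppose that $\bar c\coloneqq\max(q_M,q_F,\sqrt z)$ is initially at most $c_0$, and that
\begin{equation}\label{massive}
S(t)\ge\kappa M(t),\qquad \eps_1\le\eps(t)\le\eps_2\qquad\text{for all }t .
\end{equation}
Then $1-s_1\le1/(1+a\kappa)$. Choose $c_1\in(c_0,\eps_1)$, and evaluate $G_j,H_j$ at $c=\bar c\in[c_0,c_1]$. By \eqref{key} and the table, $G_2,H_2,G_3,H_3\le-k$ for a constant $k>0$, while $G_0,H_0,G_1,H_1\le2$. Hence
\[
G,\,H\le2(1-s_1)-ks_1<0
\]
if $\kappa$ is large. By \eqref{touch}, $\bar c\le c_0$ at all times.

The table also gives $Z\le1-s_1+c_0z$ and $W\ge\eps_1$, so that
\[
\dot z\le A_F\Big(\frac1{1+a\kappa}-(\eps_1-c_0)z\Big).
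\]
Thus $z=O(1/\kappa)$ after a time that depends on $\kappa$ but not on $\eta$. Since $W\le1-s_1+\eps_2+z$, for large $\kappa$ the quantity $\cN W$ then stays below a constant smaller than $1$. By \eqref{base}, $F$ decays exponentially, and so does $M$.

\begin{prop}\label{suppress}
Let $0<c_0<\eps_1\le\eps_2<1/\cN$ and $\bar c(0)\le c_0$. If $\kappa$ is large enough, every strategy satisfying \eqref{massive} drives $P$ to zero exponentially, uniformly in $\eta$.
\end{prop}

\subsection{Dilution of resistance by small releases}
Assume now that $a=1$, so that situation $1$ has weight zero. Assume also \eqref{HW} and $\eps_+>q_0/(1+2q_0)$. We release only the dose $\eps_+$, with $S=\kappa_0M$, so that $s\coloneqq s_0=\kappa_0/(1+\kappa_0)$ is constant. The gain $\kappa_0$ will be small. This lets random mating remove the excess of homozygotes that the releases create.

Let $c_*\in(0,q_0)$ be a target. Choose $c_1\in(q_0,1)$ with $c_1/(1+2c_1)<\eps_+$. Then choose $0<d\le\min(c_*^2,\eps_+c_*)$ such that
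\[
c(1-c)\big(c-\eps_+(1+2c)\big)\le-2d\qquad\text{for }c\in[c_*,c_1].
\]
Finally, take $0<s\le d/3$ with $(1-s)\cN>1$. Proposition~\ref{ratio} applies with $Y=F$ and $n=1-s$.

Consider
\[
\hat c=\max\Big(q_M,\ q_F,\ \sqrt{\max(z-d,\,c_*^2)}\Big),\qquad \hat c(0)=q_0 .
\]
Suppose that $\hat c=c\in(c_*,c_1]$. Then $q_M,q_F\le c$ and $z\le c^2+d$. We get $G_0\le0$, $G_3\le-d$ and, by \eqref{key}, $G_2\le-d$. So $G\le-sd$. If moreover $z=c^2+d$, then
\[
Z-Wz\le(1-s)(c^2-z)+s=s-(1-s)d\le-sd .
\]
Whichever function attains the maximum, it follows that $d\hat c/dt\le-\frac12sd\min(A_M,A_F)$. Hence $\hat c$ decreases to $c_*$ within a bounded time, and stays there. At that point $q_M,q_F\le c_*$ and $z\le2c_*^2$.

\begin{prop}\label{dilute}
Let $a=1$, and assume \eqref{HW} and $\eps_+>q_0/(1+2q_0)$. For each $c_*\in(0,q_0)$ there are $\kappa_0,T>0$, independent of $\eta$, such that the feedback $S=\kappa_0M$ with the dose $\eps_+$ gives $\bar c(T)\le2c_*$.
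\end{prop}

\subsection{A two-phase strategy and the elimination window}\label{two}
Keep the assumptions of Proposition~\ref{dilute}, and let $\eps_-\cN<1$. Choose $\eps_1\in[\eps_-,\eps_+]$ and $\eps_2$ with $0<\eps_1<\eps_2<1/\cN$. First apply Proposition~\ref{dilute} with $2c_*<\eps_1$. From time $T$ on, maintain a new stock $\kappa M$ of fertility $\eps_1$.

The survivors of the first phase contribute $\kappa_0M(T)e^{-\mu_S(t-T)}\le\kappa_0M(t)$ to $S$. Thus $\eps_1\le\eps(t)\le\eps_1+\kappa_0/\kappa$, and Proposition~\ref{suppress} applies from time $T$ if $\kappa$ is large. By \eqref{total}, the total release is finite, and bounded independently of $\eta$.

For an arbitrary $a$ and a single dose with $q_0<\eps<1/\cN$, the first phase is not needed: Proposition~\ref{suppress} applies at once with $c_0=q_0$. Together with Proposition~\ref{necessary}, this proves our first main result.

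\begin{thm}[The elimination window]\label{window}
Let refusal be complete $(\eta=0)$, and assume \eqref{HW} and \eqref{life}.
\begin{itemize}
\item[(i)] If resistance is recessive $(a=1)$, a successful strategy exists if and only if
\[
\eps_+>\frac{q_0}{1+2q_0}\qquad\text{and}\qquad\eps_-<\frac1\cN .
\]
With a single dose, the condition is $q_0/(1+2q_0)<\eps<1/\cN$.
\item[(ii)] For every $a\in(0,1]$ these conditions remain necessary, and a single dose with $q_0<\eps<1/\cN$ is sufficient.
\item[(iii)] For every $a\in(0,1]$, if $\eps_+<q_0/(1+2q_0)$, then $M$ and $F$ stay above a positive constant independent of the strategy. This is the case for fully sterile males.
\end{itemize}
\end{thm}

\begin{rem}\rm
In case (i), some single dose succeeds if and only if $q_0(\cN-2)<1$. Otherwise every successful campaign uses males of fertility greater than $1/\cN$. A pair of doses with $\eps_-<1/\cN$ and $\eps_+\ge1/3$ succeeds for every $q_0\in(0,1)$, and $1/3$ is the least value with this property.
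\end{rem}

\subsection{Imperfect refusal}
Let $\eps_-\cN<1$, and let $\cC(\eta)$ be the infimum of the total release over successful strategies. For $\eta>0$, take the dose $\eps_-$ and $S=\kappa M/\eta$. Then $W\le\eps_-+1/(1+\kappa)$, which is less than $1/\cN$ for a large fixed $\kappa$. So $M$ decays exponentially, uniformly in $\eta$, and \eqref{total} gives $\cC(\eta)\le C/\eta$.

Conversely, if $\eps_+<q_0/(1+2q_0)$ and $\eta\le\delta$, Proposition~\ref{persist} shows that elimination requires $S>\delta m_0/\eta$ at some time. Hence $\cC(\eta)\ge\delta m_0/\eta$. With the uniform bound of Subsection~\ref{two}, we obtain a dichotomy.

\begin{thm}[Cost of elimination]\label{cost}
Let $a=1$ and $\eps_-\cN<1$, and assume \eqref{HW} and \eqref{life}.
\begin{itemize}
\item[(i)] If $\eps_+>q_0/(1+2q_0)$, then $\cC(\eta)$ is bounded for $0\le\eta\le1$.
\item[(ii)] If $\eps_+<q_0/(1+2q_0)$, then $\eta\,\cC(\eta)$ stays between two positive constants as $\eta\to0^+$.
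\end{itemize}
\end{thm}

\section{Polygenic resistance}
Mating behavior is likely to depend on many genes. We describe this case by the infinitesimal model \cite{BEV} with a threshold trait \cite{Falconer}. In this section there is a single dose, $\mu_M=\mu_F=\mu$, and $M(0)=rP(0)$. Then $M=rP$ at all times, and both sexes have the same genetic composition.

Let $v=h^2\in(0,1]$ be the heritability. Each insect has a breeding value $x\in\mathbb R$. An offspring of parents $x,x'$ has the value $(x+x')/2+\xi$, where $\xi\sim N(0,v/2)$ is independent. We denote by $T(f,f')$ the resulting density of offspring, which is bilinear in the parental densities $f,f'$. The initial wild population and the released strain both have the density $g$ of $N(0,v)$. Note that $T(g,g)=g$.

A female refuses released males if $x+\omega>\theta$, where $\omega\sim N(0,1-v)$ is independent and not inherited. The other females mate with a released male with probability $s=S/(M+S)$. Let $p(x)=\Pr(x+\omega>\theta)$. If $f$ is the density of $x$ in the wild population, the proportion of refusing females is $\zeta=\int pf$. Its initial value is
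\[
\zeta_0=\bar\Phi(\theta)=e^{-\theta^2/2+O(\ln\theta)},
\]
where $\bar\Phi$ is the standard normal tail. With $A=\mu\cN e^{-\beta P}$, the model reads
\begin{equation}\label{inf}
\begin{gathered}
\dot P=(AW-\mu)P,\qquad \dot f=A(B-Wf),\qquad f(0)=g,\\
B=(1-s)T(f,f)+sT(pf,f)+s\eps T\big((1-p)f,g\big),\\
W=\textstyle\int B=1-s(1-\eps)(1-\zeta).
\end{gathered}
\end{equation}

The map $T$ is bounded on each space $L^1(e^{K|x|}dx)$. By the Cauchy--Schwarz inequality, $\|B\|\le C(1+\|f\|)$ in this space when $f$ is a probability density. So \eqref{inf} has a unique global solution, with locally bounded exponential moments. By Duhamel's formula, $f(t)$ is a mixture of $g$ and of densities $B/W$. It is therefore the law of a sum $y+\xi$, with $y$ independent of $\xi\sim N(0,v/2)$. In particular $f\le(\pi v)^{-1/2}$.

We fix $\cN$ and $v$, assume $\eps\cN\le1/2$, and take $\theta$ large in terms of $\cN$ and $v$ only. We set $\chi=1/(1+2v)$ and use the transform
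\[
L[f](k)=e^{-vk^2/2}\int e^{kx}f(x)\,dx .
\]
It satisfies $L[g]=1$ and $L[T(f,f')](k)=L[f](k/2)\,L[f'](k/2)$. We write $L$ for $L[f]$.

\subsection{Keeping resistance rare}
Let $\Psi(k)=\exp(k+k^2/\theta)$ and $1\le K\le2\theta$, so that $\Psi\le e^{6\theta}$ on $[0,K]$. Let $\cK$ be the set of probability densities with $L\le\Psi$ on $[0,K]$. It is closed and convex, and it contains $g$.

For given $A(t)$ and $s(t)$, a short Euler step for $f$, with the coefficients averaged over the step, is a convex combination of $f$ and of densities $B/W$. So $\cK$ is forward invariant as soon as $f\in\cK$ implies $L[B]\le W\Psi$ on $[0,K]$.

Let $f\in\cK$ and $J(k)=L[pf](k/2)-\zeta$. Since $1-p$ is nonincreasing, $L[(1-p)f](k/2)\le(1-\zeta)L(k/2)$. Treating the three terms of $B$ in turn, we get
\begin{equation}\label{excess}
\frac{L[B](k)}{\Psi(k)}-W\le-(1-s)\big(1-e^{-k^2/(2\theta)}\big)+sJ(k)-s\eps(1-\zeta)\big(1-e^{-k/2}\big).
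\end{equation}
If $\zeta\le1/2$, the last term is at most $-s\eps\min(k,1)/6$. For $u\ge0$, Chernoff's bound $p(x)\le\exp\big(u(x-\theta)+(1-v)u^2/2\big)$ gives
\begin{equation}\label{chernoff}
L[pf](k/2)\le\exp\Big(-u\theta+\frac{u^2}2+\frac{vku}2+6\theta\Big)\qquad\text{if }k/2+u\le K .
\end{equation}
For small $k$, the convexity inequality $e^{kx/2}-1\le ke^{x/2}$ gives
\begin{equation}\label{smallk}
J(k)\le k\,e^{1/8}L[pf](1/2),\qquad0\le k\le1 .
\end{equation}

\emph{Arbitrary releases.} Take $K=2\chi\theta$ and $u=\chi\theta$. For every $k\in[0,K]$, the right side of \eqref{chernoff} is at most $e^{-\chi\theta^2/2+6\theta}$. The case $k=0$ gives $\zeta\le1/(8\cN)$. With \eqref{smallk} we also get $J(k)\le\min(k,1)e^{-\chi\theta^2/2+7\theta}$. Hence, if $\eps\ge e^{-\chi\theta^2/2+8\theta}$, the right side of \eqref{excess} is nonpositive for every $s$.

\emph{The feedback $S=4\cN M$.} Here $1-s=1/(1+4\cN)$. Take $K=3\theta/2$. For $k\le1$ we use $u=\theta$, and find $\zeta\le1/(8\cN)$ and $J(k)\le ke^{-\theta^2/2+7\theta}$. This is absorbed by the last term of \eqref{excess} if $\eps\ge e^{-\theta^2/2+8\theta}$. For $1\le k\le K$ we use $u=\theta/4$, and find $J(k)\le e^{-\theta^2/32+6\theta}$. This is absorbed by the first term of \eqref{excess}, whose size is at least of order $1/\theta$.

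In both cases $f$ stays in $\cK$, so $\zeta\le1/(8\cN)$ at all times. Whenever $S\ge4\cN M$, we then have $\cN W\le\cN(1-s+\eps+\zeta)\le7/8$, and so $\dot P\le-\mu P/8$.

\begin{prop}\label{polyup}
Let $\theta$ be large and $\eps\cN\le1/2$. If $\eps\ge e^{-\theta^2/2+8\theta}$, the feedback $S=4\cN M$ is successful. If $\eps\ge e^{-\chi\theta^2/2+8\theta}$, every strategy with $S\ge4\cN M$ at large times eliminates the population.
\end{prop}

\subsection{The response to selection}
We first show that $f(t)$ stochastically dominates $g$, whatever the strategy. Let ${\sf F},{\sf G},{\sf B}$ be the distribution functions of $f,g,B$, and let $D=\sup({\sf F}-{\sf G})\ge0$. Write $B=T(w_1f,f)+T(w_2f,g)$, with $w_1=1-s+sp$ and $w_2=s\eps(1-p)$.

Replacing the paternal density $f$ by $g$ lowers ${\sf B}$ by at most $WD$, and leaves $T((w_1+w_2)f,g)$. Since $w_1+w_2$ is nondecreasing, the distribution function of $(w_1+w_2)f$ is at most $W{\sf F}\le W({\sf G}+D)$. As $T(g,g)=g$, we obtain ${\sf B}\le W({\sf G}+2D)$. Duhamel's formula gives $D(t)\le2\int_0^tAD$, so $D=0$. In particular,
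\begin{equation}\label{dom}
\zeta\ge\zeta_0,\qquad L(-k)\le1\quad\text{for }k\ge0 .
\end{equation}

We measure the progress of resistance by
\[
m(t)=\min\Big(2\theta,\ \min_{0\le k\le1}m_k(t)\Big),\qquad m_k=-\frac1k\ln L(-k),
\]
where $m_k$ is extended to $k=0$ by continuity, as the mean of $f$. Unlike the mean, $m$ controls the lower tail of $f$, and random mating does not decrease it. By \eqref{dom}, $0\le m\le2\theta$.

The functions $m_k$ are locally Lipschitz in $t$, uniformly in $k$, and they are all differentiable at the times where $f$ is. Hence $m$ is locally Lipschitz. For almost every $t$ with $m<2\theta$, we have $\dot m=\dot m_k$ for a minimizing $k$.

Fix such $t$ and $k$, and assume $\eps\le e^{-\theta}/2$. Suppose first that $k>0$, so that $L(-k)=e^{-mk}$. Put
\[
\ell=L(-k/2),\qquad \ell_p=L[pf](-k/2),\qquad \Delta=\frac{\zeta e^{-mk/2}-\ell_p}k .
\]
Since $m_{k/2}\ge m$, we have $\ell\le e^{-mk/2}$. With the increasing function $\psi(x)=(1-e^{-kx/2})/k$, this implies
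\[
\Delta\ge\frac{\zeta\ell-\ell_p}k=e^{-vk^2/8}\Cov_f(p,\psi)\ge0 .
\]
It also implies
\begin{align*}
L[B](-k)-WL(-k)&=(1-s)(\ell^2-e^{-mk})+s(\ell_p\ell-\zeta e^{-mk})+s\eps\big(\ell-\ell_p-(1-\zeta)e^{-mk}\big)\\
&\le-sk\Delta e^{-mk/2}+s\eps k(\Delta+\theta).
\end{align*}
Multiplying by $-Ae^{mk}/k$, we arrive at
\begin{equation}\label{mdot}
\dot m\ge As\big(\Delta/2-e^{3\theta}\eps\big).
\end{equation}
If $k=0$, set $\psi(x)=x/2$ and $\Delta=\Cov_f(p,\psi)$. The equation for the mean is $\dot m=As\big((1-\eps)\Delta-\eps(1-\zeta)m/2\big)$, so \eqref{mdot} still holds.

Let $\alpha=(1-1/\cN)/3$, and let $\cE$ be the set of times at which $\zeta\le1-\alpha$ or $m\le\theta-3$. We claim that $\Delta\ge2e^{-\theta}\zeta$ on $\cE$. Below, $C$ and $c$ are positive constants depending only on $\cN$ and $v$.

\emph{Case $\zeta\le1-\alpha$.} Choose $b_1$ with ${\sf F}(b_1)=\alpha/4$, and let $b_2=b_1+\alpha\sqrt v/4$. The bound on the density gives ${\sf F}(b_2)\le\alpha/2$. Then $(1-\alpha/2)p(b_2)\le\zeta$, so $p(b_2)\le1-\alpha/2$ and $b_2\le\theta+C$.

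It follows that $p(b_1)\le(1-c)p(b_2)$. Indeed, for $v=1$ both sides vanish. For $v<1$, the function $p$ is log-concave, so the ratio $p(b_1)/p(b_2)$ is largest when $b_2=\theta+C$.

Now write the covariance as an integral over pairs $x>x'$, and keep only the pairs with $x'\le b_1$ and $x>b_2$:
\[
\Cov_f(p,\psi)\ge\frac\alpha4\big(\psi(b_2)-\psi(b_1)\big)\,c\int_{b_2}^\infty pf .
\]
The integral is at least $\zeta/2$, because $p$ is nondecreasing. Moreover $\psi'\ge\frac12e^{-(\theta+C)/2}$ on $[b_1,b_2]$. The claim follows for large $\theta$.

\emph{Case $\zeta>1-\alpha$ and $m\le\theta-3$.} A refusing female has $x>\theta-\omega$, and $\zeta\ge1/2$. By Jensen's inequality,
\[
\ell_p\le\zeta e^{-k\theta/2}\,\mathbb E\big[e^{\omega}\,\big|\,x+\omega>\theta\big]^{k/2}\le\zeta e^{-k\theta/2}(2e^{1/2})^{k/2}\le\zeta e^{-k(\theta-2)/2}.
\]
Thus $\Delta\ge\zeta e^{-mk/2}(1-e^{-k/2})/k\ge\zeta e^{-\theta/2}/3$. If the minimizing $k$ is $0$, we let $k\to0$ in the bound on $\ell_p$. This gives $\int xpf\ge\zeta(\theta-2)$, and so $\Delta\ge\zeta/2$. The claim is proved.

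It remains to consider the times at which $m=2\theta$. There $1-\zeta\le e^{\theta+1/2}L(-1)\le e^{1/2-\theta}<\alpha$, so these times are not in $\cE$. Also $\dot m=0$ at almost all of them. We have thus established the following estimate.

\begin{prop}\label{drift}
Let $\theta$ be large and $\eps\le e^{-\theta}/2$. For every strategy, $\dot m\ge As(e^{-\theta}\zeta\one_\cE-e^{3\theta}\eps)$ almost everywhere. Hence, for every bounded time interval $I$,
\begin{equation}\label{budget}
\int_IAs\zeta\one_\cE\,dt\le2\theta e^\theta+e^{4\theta}\eps\int_IA\,dt .
\end{equation}
\end{prop}

\subsection{Two thresholds for elimination}
Proposition~\ref{drift} gives a criterion for persistence:
\begin{equation}\label{crit}
\text{if $\zeta\ge\zeta_*>0$ at all large times and $e^{4\theta}\eps\le\alpha\zeta_*$, then }\inf_tP(t)>0 .
\end{equation}
Indeed, $W\ge1-s(1-\zeta)\ge1-\alpha-s\one_\cE$. By \eqref{budget}, the increment of $\ln P$ over any late interval $I$ is at least
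\[
\int_I\big((1-2\alpha)A-\mu\big)dt-2\theta e^\theta/\zeta_* .
\]
As $(1-2\alpha)\cN>1$, the integrand is nonnegative while $P$ is below a fixed positive level. This proves \eqref{crit}. If $\eps\le e^{-\theta^2/2-8\theta}$, then by \eqref{dom} the criterion applies to every strategy, with $\zeta_*=\zeta_0$.

Now assume only that $\eps\le e^{-\chi\theta^2/2-8\theta}$. Suppose, for a contradiction, that $\liminf S>0$ and $P\to0$. Then $s\to1$ and $A\to\mu\cN$. We follow the maternal lines that stay above the breeding value $b=3v\chi\theta$.

Since $\theta-b=(1-v)\chi\theta$, a female with $x>b$ refuses with probability at least $\bar\Phi(\sqrt{1-v}\,\chi\theta)$. Her offspring by a wild male $x'$ exceeds $b$ if $x'/2+\xi>b/2$. As $f$ dominates $g$, this has probability at least $\bar\Phi(\sqrt{3v}\,\chi\theta)$. Since $B\ge T(pf,f)$, the mass $V=\int_b^\infty f$ satisfies $\dot V\ge A(\lambda-W)V$, where
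\[
\lambda=\bar\Phi\big(\sqrt{1-v}\,\chi\theta\big)\,\bar\Phi\big(\sqrt{3v}\,\chi\theta\big)\ge e^{-\chi\theta^2/2-\theta}.
\]
Using $V\le1$ and $W\le1-s+\eps+s\zeta$, we deduce that
\[
\int_0^tAs\zeta\ge\big(\lambda-\eps-o(1)\big)\int_0^tA\qquad\text{as }t\to\infty .
\]
If $m\le\theta-3$ held at all times, this would contradict \eqref{budget}, because $\lambda>(1+e^{4\theta})\eps$. So $m$ exceeds $\theta-3$ at some time.

Whenever $m\ge\theta-4$, Markov's inequality gives ${\sf F}(\theta-6)\le e^{\theta-6+1/2}L(-1)<1/4$. Writing $x=y+\xi$, we get $\Pr(y\le\theta-6)\le1/2$. As $\xi+\omega$ has variance at least $1/2$,
\[
\zeta\ge\zeta_1\coloneqq\tfrac12\bar\Phi(6\sqrt2).
\]
By Proposition~\ref{drift}, $\dot m\ge0$ when $\theta-4\le m\le\theta-3$. Hence $m\ge\theta-4$ and $\zeta\ge\zeta_1$ at all large times. Criterion \eqref{crit} now contradicts $P\to0$. Together with Proposition~\ref{polyup}, this proves our second main result.

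\begin{thm}[Thresholds for polygenic resistance]\label{poly}
Fix $\cN>1$ and $h^2\in(0,1]$, and let $\chi=1/(1+2h^2)$. There is $\theta_0$ such that, for $\theta\ge\theta_0$ and $0\le\eps\le1/(2\cN)$, system \eqref{inf} has the following properties.
\begin{itemize}
\item[(i)] If $\eps\le e^{-\theta^2/2-8\theta}$, no strategy eliminates the population.
\item[(ii)] If $\eps\ge e^{-\theta^2/2+8\theta}$, the feedback $S=4\cN M$ is successful.
\item[(iii)] If $\eps\le e^{-\chi\theta^2/2-8\theta}$, no strategy with $\liminf_{t\to\infty}S>0$ eliminates the population. This covers constant and periodic releases of every size.
\item[(iv)] If $\eps\ge e^{-\chi\theta^2/2+8\theta}$, every strategy with $S\ge4\cN M$ at large times eliminates it. This covers sufficiently large constant or periodic impulsive releases.
\end{itemize}
As $\zeta_0\to0$, the critical residual fertility is therefore $\zeta_0^{1+o(1)}$ over all strategies, and $\zeta_0^{1/(1+2h^2)+o(1)}$ for constant or periodic releases.
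\end{thm}

\begin{rem}\rm
The gap has a simple cause. Under permanent releases, $S/M$ grows without bound as the population declines. Accepting females then have fertility close to $\eps$, and the refusing maternal lines, which renew themselves at the relative rate $\lambda$, overtake them. The feedback leaves accepting females a fertility of about $1/(4\cN)$, which is much larger than $\lambda$. Gene flow then only has to offset the slow drift of the mean.
\end{rem}

\section{Applications}
\subsection{An explicit floor for fully sterile males}
The constant in Theorem~\ref{window}(iii) can be made explicit when $\mu_M=\mu_F=\mu$. Let $a=1$ and $\eta=\eps=0$, and start from the wild equilibrium $\beta P=\ln\cN$, $M=rP$, with \eqref{HW}. Then $A_M=A_F=A\ge\mu$ at all times. By \eqref{key}, the relations $q_M=q_F=q$ and $z=q^2$ are preserved, and
\[
\dot q=\tfrac12As_0q^2(1-q),\qquad W=1-s_0(1-q^2).
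\]
With the exponential integral $E_1(u)=\int_u^\infty e^{-y}\,dy/y$, we compute
\[
\frac d{dt}E_1(\beta P)=\frac A\cN\Big(1-\frac{AW}\mu\Big)\le\frac A\cN(1-W)=\frac2\cN\,\frac{1+q}{q^2}\,\dot q .
\]
We integrate, and use $E_1(u)\ge-\gamma_{\rm E}-\ln u$, where $\gamma_{\rm E}$ is Euler's constant. For every strategy and all $t$,
\begin{equation}\label{floor}
P(t)\ge\frac1\beta\exp\Big(-\gamma_{\rm E}-E_1(\ln\cN)-\frac2\cN\Big(\frac1{q_0}-1-\ln q_0\Big)\Big).
\end{equation}

The examples below use the parameters of \cite{AD} and the hypothetical value $q_0=0.01$. This means that one female in $10{,}000$ initially refuses released males. Condition \eqref{life} holds for both species.

\subsection{\emph{Aedes albopictus}}
Here $\cN\approx49.95$ and $\beta=3.482\times10^{-4}$. The window of Theorem~\ref{window}(i) is approximately $0.98\%<\eps<2.00\%$. The two cases compared in \cite{AD}, namely $\eps=0$ and $\eps=1.5\%$, are now ranked in the opposite order. The second permits elimination for every $a>0$, and the first does not. If the two death rates are taken equal, \eqref{floor} shows that fully sterile males never bring the population below $25$ adults per hectare.

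\subsection{\emph{Bactrocera dorsalis}}
Here $\cN\approx232$ and $\beta=4.721\times10^{-4}$. Since $1/\cN\approx0.43\%$, the window is empty and no single dose succeeds. With equal death rates, the floor \eqref{floor} exceeds $480$ adults per hectare. For recessive resistance, a campaign with two doses succeeds as soon as one of them has fertility below $1/\cN$ and the other above $1/102$.

\section{Conclusion}
When females can evolve to refuse released males, residual fertility has to be bounded from below as well as from above. For one recessive locus we found both bounds exactly, under \eqref{life}. For a rare polygenic trait, with equal death rates, we found the exponent of the lower bound, and showed that it depends on how the males are released. Within these models, a dose lighter than the fully sterilizing one is a requirement for elimination when refusal is complete.

The results have definite limits. As in \cite{AD}, the population is a continuum and every female finds a mate. The floor \eqref{floor} can fall below one insect if $q_0\cN$ is small, and so can the minimum population in Theorem~\ref{poly}(i) and (iii). A real population may then die out by chance before resistance spreads, so our negative results do not contradict the eradications achieved in the field. Theorem~\ref{poly} is asymptotic, and its constants are not meant for numerical use.

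We have also assumed that refusal costs nothing, and that the viable offspring of irradiated males are ordinary wild insects. Finite populations, costly refusal and inherited sterility are the natural next questions. So is the exact one-locus threshold when $a<1$, or when \eqref{life} fails.

\end{document}
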